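# Partial Identification and Formal Privacy Guarantees: Minimax Rates for the Selection Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Economic records are often both confidential and incomplete. When a record only places a vector inside a convex set, the identified set for the mean of that vector is the selection (Aumann) expectation of a random set. For bounded sets, it can be estimated without privacy at the root-$N$ rate in every fixed dimension. Komarova and Nekipelov argue that differential privacy can damage econometric estimation severely even at a constant privacy level. We determine how much damage is unavoidable, over all mechanisms, when the target is such an identified set.

The data are $N$ i.i.d. convex subsets of the unit ball of $\mathbb R^p$, with $p\ge2$ fixed. The loss is the Hausdorff distance and $1/N\le\varepsilon\le1$. Under $\varepsilon$-differential privacy the minimax risk has order $N^{-1/2}+(N\varepsilon)^{-\min\{1,2/(p-1)\}}$, up to a squared logarithm when $p=3$. Under $(\varepsilon,\delta)$-differential privacy with $0<\delta\le1/(100N)$ it is $N^{-1/2}+(N\varepsilon)^{-\beta_p}$, up to powers of $\log(N/\delta)$. Here $\beta_p=1$ for $p\le4$, $\beta_5=11/13$, $\beta_6=3/4$, and $\beta_p=4/(p-1)$ for $p\ge7$.

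At constant $\varepsilon$, privacy therefore costs a power of $N$ exactly when $p\ge6$ if $\delta=0$, and exactly when $p\ge10$ if $\delta=N^{-2}$. For the segments generated by bounded interval-valued outcomes, it has no first-order cost in any fixed dimension.

**JEL Classification:** C13, C14, C81.

**Keywords:** Differential privacy; partial identification; random sets; selection expectation; minimax rates

## 1 Introduction

Much of the data used in empirical Economics describe households and firms that were promised confidentiality. Data curators increasingly keep that promise through differential privacy [11], which limits the influence of any one record on the distribution of a published result. An econometrician who works under this constraint needs to know which of its statistical costs can be removed by a better mechanism and which cannot.

Komarova and Nekipelov [20] brought identification analysis and the theory of random sets to this question. They show that standard regression discontinuity and treatment effect estimators have non-vanishing global sensitivity. They conclude that noise-infused versions of these estimators are inconsistent even when the privacy parameters stay fixed. They expect similar failures elsewhere, and they caution that privacy may interfere even with the identification of expectations.

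Those results concern particular estimators. For a bounded finite-dimensional parameter that is estimable at a polynomial rate, they cannot be extended to all mechanisms. A curator can split the sample into $O(\log N/\varepsilon)$ blocks and privately select a grid point close to most of the block estimates ([27], [28]). At fixed $\varepsilon$ this preserves the rate up to logarithms.

We show that the answer changes when the parameter is only partially identified. Our target is the selection expectation of an observed random convex set, which is the basic identified set in [2]. (The random set in [20] consists of estimators, whereas ours is the data.) Consistency survives for this target, but in high enough dimension every mechanism loses a power of the sample size in the worst case. We find that power in every dimension.

**DEFINITION 1** ([11], [12])**.** *A randomized estimator $\widehat\Theta$ is $(\varepsilon,\delta)$-differentially private if*
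$$\mathbb P(\widehat\Theta(D)\in A)\le e^\varepsilon\,\mathbb P(\widehat\Theta(D')\in A)+\delta$$
*for all measurable $A$ and all datasets $D,D'$ of size $N$ that differ in one record. Privacy is pure if $\delta=0$ and approximate otherwise.*

Consider convex subsets of the unit ball of $\mathbb R^p$, with $1/N\le\varepsilon\le1$ and $\delta\le1/(100N)$. Up to logarithms, the minimax Hausdorff risk is $N^{-1/2}+(N\varepsilon)^{-\beta}$ with the following exponents $\beta$.

| Dimension $p$ | 2, 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|
| Pure privacy | $1$ | $2/3$ | $1/2$ | $2/5$ | $2/(p-1)$ |
| Approximate privacy | $1$ | $1$ | $11/13$ | $3/4$ | $4/(p-1)$ |

The usual construction with small round bumps suggests the exponent $\min\{1,4/(p-1)\}$ for the second row. This is wrong in dimensions five and six. There the hardest records have support functions with a sharp crease, perturbed in many thin patches.

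To our knowledge, these rates have not been studied before. Hale [16] defines privacy for set-valued data, and Gao and Sheffet [14] privately approximate the convex hull of a point cloud. Among general tools, the exponential mechanism [23] on a net of convex bodies gives the exponent $2/(p+1)$ under pure privacy. The closest result is the chaining mechanism of Błasiok, Bun, Nikolov and Steinke [3]. Combined with Bronshtein's entropy bound [4], it gives $\min\{1/2,4/(p-1)\}$ under approximate privacy. We improve the first exponent for every $p\ge2$ and the second for every $2\le p\le8$, and we prove matching lower bounds on the exponent in all dimensions.

Section 2 sets up the problem. Section 3 treats pure privacy. Section 4 treats approximate privacy and interval outcomes, and Section 5 offers concluding remarks. All proofs are in the Appendix.

## 2 Identified Sets with Formal Privacy Guarantees

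### 2.1 Preliminaries

Let $B$ be the unit ball of $\mathbb R^p$ and $\mathcal K_p$ the family of its nonempty compact convex subsets. The support function of $K$ is $s_K(u)=\max_{z\in K}\langle u,z\rangle$, and the Hausdorff distance is
$$d_H(K,K')=\sup_{|u|=1}|s_K(u)-s_{K'}(u)|.$$
The selection expectation $\Theta=\mathbb EK$ of a random set $K\in\mathcal K_p$ is the set of means of random vectors that lie in $K$ almost surely. It satisfies $s_\Theta=\mathbb Es_K$ ([24]). Its sample analog is the Minkowski average $\bar K=\frac1N(K_1+\dots+K_N)$.

**EXAMPLE 1** (Set-valued observations)**.** *If a vector $Z$ is known only to lie in the observed set $K$, then $\Theta$ is the identified set for $\mathbb EZ$. If $K$ is a firm's production set, then $\Theta$ is the per-firm production set of the industry.*

**EXAMPLE 2** (Interval outcomes)**.** *Suppose that we observe $X\in B$ and bounds $-1\le Y^L\le Y\le Y^U\le1$ on an unobserved outcome $Y$. Then $K=\{yX:Y^L\le y\le Y^U\}$ is a segment, and $\Theta$ is the identified set for $\mathbb E[XY]$. When $\mathbb E[XX']$ is known and invertible, the identified set for the best linear predictor is a linear image of $\Theta$ ([2]).*

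### 2.2 Formal framework

We maintain the following assumption.

**ASSUMPTION 1.** *The records $K_1,\dots,K_N$ are i.i.d. in $\mathcal K_p$, where $p\ge2$ and $N\ge2$. The privacy parameters satisfy $1/N\le\varepsilon\le1$ and $0\le\delta\le1/(100N)$.*

Write $d=p-1$ and $n=N\varepsilon$. The minimax risk is
$$R_p(N,\varepsilon,\delta)=\inf_{\widehat\Theta}\sup_P\mathbb E\,d_H(\widehat\Theta,\mathbb E_PK),$$
where the infimum is over all $(\varepsilon,\delta)$-differentially private estimators. The constants $c,C>0$ depend only on $p$. The notation $\widetilde O$ hides a factor $C\log^C(N/\delta)$.

We use three classical facts.

* **(F1)** For $0<\eta\le1$, the family $\mathcal K_p$ has an $\eta$-net with at most $\exp(C\eta^{-d/2})$ elements ([4]).
* **(F2)** For $0<\eta\le1$, a convex body in $\mathbb R^p$ of diameter at most $C$ is within Hausdorff distance $\eta$ of an inscribed polytope with at most $C'\eta^{-d/2}$ vertices ([5]).
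* **(F3)** $\mathbb E\,d_H(\bar K,\Theta)\le CN^{-1/2}$. This follows from symmetrization and Dudley's entropy integral, because each $s_K$ is bounded and 1-Lipschitz on the sphere.

By (F3), it suffices to release $\bar K$ accurately on every dataset. It also suffices to release a function close to $s_{\bar K}$. Indeed, passing to the nearest support function from a fine finite net of $\mathcal K_p$ at most doubles the error, apart from the mesh of the net.

By homogeneity, a support function is determined by its values on the $2p$ faces of a cube. We describe one face, and write
$$f_K(x)=s_K(x,1),\qquad x\in\mathbb R^d,\qquad Q_R=[-R,R]^d.$$
The function $f_K$ is convex and 1-Lipschitz. Conversely, let $f$ be convex and differentiable with $|f|,|\nabla f|\le C$ on $Q_1$. The closed convex hull of the points $c\,(\nabla f(x),f(x)-\langle\nabla f(x),x\rangle)$, $x\in Q_1$, is a set $K\in\mathcal K_p$ with $f_K=cf$ on $Q_1$. We may therefore use such functions as records in lower bounds.

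## 3 Pure differential privacy

Our estimator refines itself in stages. After stage $j$, the remaining error is a small approximation error plus a $2^{-j}$ multiple of a difference of support functions. That multiple needs a much smaller net than the original class does. Each stage is an exponential mechanism [23] whose score is a relaxed form of the gauge used by Hardt and Talwar [18].

**Proposition 1.** *Let $\mathcal S$ be a convex symmetric set of continuous functions on the sphere, bounded by 2, that contains $s_K$ and $s_K-s_{K'}$ for all admissible records. Suppose that for each $m>0$ it contains a $\rho(m)$-net in the supremum norm with at most $e^m$ elements. Let $\varepsilon_0,\dots,\varepsilon_{J-1}>0$ sum to at most $\varepsilon$, and put $m_j=N\varepsilon_j2^{-j-3}$. Then an $(\varepsilon,0)$-differentially private estimator satisfies, on every dataset,*
$$\mathbb E\,d_H(\widehat\Theta,\bar K)\le C\Big(2^{-J}+\sum_{j<J}2^{-j}\big(\rho(m_j)+e^{-m_j}\big)\Big).$$

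Together with (F1) and a packing argument, this determines the risk.

**THEOREM 1.** *Under Assumption 1, for $p\ne3$,*
$$R_p(N,\varepsilon,0)\asymp N^{-1/2}+n^{-\min\{1,\,2/(p-1)\}}.$$
*For $p=3$ the same lower bound holds, and the upper bound holds with $n^{-1}\log^2(2n)$ as its second term. In each case a constant times the second term of the upper bound controls $\mathbb E\,d_H(\widehat\Theta,\bar K)$ on every dataset.*

## 4 Approximate differential privacy

### 4.1 Lower bounds

We divide the population into $G$ groups and let each record carry $m$ random signs. The average support function reveals the mean of every sign in every group, while privacy prevents these means from being learned. This combination of reconstruction and fingerprinting follows Bun, Ullman and Vadhan [8]. For a geometric reconstruction bound in private range counting, see [25].

**Proposition 2.** *Let $\phi_{kj}$, $k\le G$, $j\le m$, be functions on $Q_1$ with*
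$$\Big\|\sum_{k,j}\vartheta_{kj}\phi_{kj}\Big\|_{L^2(Q_1)}\ge\nu\|\vartheta\|_2\quad\text{for all }\vartheta.$$
*Suppose that for each $k$ and $\sigma\in\{-1,1\}^m$ there is a possibly random record $K$ with $\mathbb Ef_K=f_k+\sum_j\sigma_j\phi_{kj}$ on $Q_1$, where $f_k$ does not depend on $\sigma$. If Assumption 1 holds and $G\sqrt m\ge40n$, then every private estimator has risk at least $c\,\nu\sqrt{m/G}$ at some mixture of these records.*

We apply this in two ways. The first uses one group and round bumps on a paraboloid. In the second, a group is a hyperplane along which $f_K$ has a crease of width $h$. Convexity then permits bumps of height $h$ on plates of size $h\times\sqrt h\times\dots\times\sqrt h$, the parabolic scaling familiar from curvelets [9]. Plates from different groups cross one another, but their coefficients can still be recovered.

**Proposition 3.** *Under Assumption 1, $R_p(N,\varepsilon,\delta)\ge c\,n^{-4/d}$. If $d\ge2$, then also $R_p(N,\varepsilon,\delta)\ge c\,n^{-(d+7)/(3d+1)}$.*

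### 4.2 A matching mechanism

We first split a record by scale. Let $\varphi_w$ be the density of $w(U+U')$, where $U,U'$ are independent and uniform on $Q_{1/2}$. Let $\mu_w$ be the law of $w(e+e')/2$, where $e,e'$ are independent and uniform on $\{-1,1\}^d$. Then $\varphi_{2w}=\varphi_w*\mu_w$. Put $V_1f=f$, and $V_wf=f-\mu_w*f$ for $w\le1/2$. Telescoping gives
$$f_K=\sum_{w=1,\,1/2,\,1/4,\dots}\varphi_w*V_wf_K,\qquad |V_wf_K|\le Cw\ \text{ on }Q_4.\tag{4.1}$$

The key geometric step says that the sharp features of a convex function take fewer bits to describe than (F1) allows.

**LEMMA 1.** *For dyadic $0<a\le w\le1$ there is a finite set $\mathcal N_{w,a}\subset\mathcal K_p$ with*
$$\log|\mathcal N_{w,a}|\le C\min\{a^{-d/2},\,w\,a^{-(d+1)/2}\}\log^C(2/a)$$
*such that every $K\in\mathcal K_p$ has some $K_{w,a}\in\mathcal N_{w,a}$ with $|V_wf_K-V_wf_{K_{w,a}}|\le Ca$ on $Q_4$.*

The proof balances the volume of a region against the volume of its gradient image. Related volume arguments are used to count Macbeath regions in [1].

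Next we need an interpolation rule. A *stencil* $\Sigma$ at $x$ consists of nodes $x_1,\dots,x_{d+2}$ and convex weights $\lambda_j$ with $\sum_j\lambda_jx_j=x$. Its *gap* on a function $g$ is
$$\Gamma_\Sigma g=\sum_j\lambda_jg(x_j)-g(x).$$
The gap is nonnegative when $g$ is convex.

**LEMMA 2.** *Let $R\in\{1,2\}$, $0<h\le1$, and let $F$ be convex and $C$-Lipschitz on $Q_{R+1}$. There is a set of at most $C_1h^{-d}$ points of $Q_{R+1}$ such that every $x\in Q_R$ has a stencil with nodes in this set and $\Gamma_\Sigma F\le h^2$.*

The right nodes depend on the confidential data. We find them by releasing all gaps with a *relative* error guarantee, so that small gaps are measured accurately. The following tool is essentially due to Ghazi et al. [15]. It rests on private multiplicative weights [17] and on charging a record only for the updates that involve it ([19], [10]). We include a proof to fix the dependence on the parameters.

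**LEMMA 3.** *Let records lie in a finite set $\mathcal U$ with $\log|\mathcal U|\le m$, where $1\le m\le N^C$. Let $\mathcal Q$ consist of at most $N^C$ functions $q:\mathcal U\to[0,1]$, with sample means $\bar q$. For $\delta>0$ and $N^{-C}\le\zeta\le1/2$, an $(\varepsilon,\delta)$-differentially private mechanism outputs estimates such that, with probability at least $1-1/N$,*
$$|\widehat q-\bar q|\le\zeta\bar q+\widetilde O\Big(\frac{\sqrt m}{\zeta n}\Big)\quad\text{for all }q\in\mathcal Q.$$

Once the nodes are chosen, a factorization mechanism (see [13]) releases the values at the nodes. Interpolating these values and subtracting the estimated gaps gives a uniform bound.

**Proposition 4.** *Let $\delta>0$, $N^{-C}\le a,h\le1\le t$ and $1\le m\le N^C$. Put $\omega(r)=\min\{a,tr^2\}$. Let records be functions from a finite family $\mathcal U$ with $\log|\mathcal U|\le m$. Suppose that on $Q_3$ each $g\in\mathcal U$ satisfies:*

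*(a) $g=g^+-g^-$ with $g^+,g^-$ convex and 2-Lipschitz;*

*(b) $|g|\le Ca$;*

*(c) $\nabla g$ is $Ct$-Lipschitz.*

*Then an $(\varepsilon,\delta)$-differentially private mechanism estimates the average record on $Q_1$, with probability at least $1-2/N$, to uniform error*
$$\widetilde O\left(\frac{1+\sup_{h\le r\le1}\sqrt{r^{2-d}\omega(r)}}{n}+h\sqrt{\frac{\omega(h)\sqrt m}{n}}+\frac{a\sqrt m}{n}\right).\tag{4.2}$$

We apply Proposition 4 separately to each scale $w$ and amplitude $a$. The resulting error matches the lower bounds.

**THEOREM 2.** *Under Assumption 1 with $\delta>0$, put*
$$\beta_p=\min\Big\{1,\ \frac{p+6}{3p-2},\ \frac4{p-1}\Big\}.$$
*Then*
$$c\,(N^{-1/2}+n^{-\beta_p})\le R_p(N,\varepsilon,\delta)\le CN^{-1/2}+\widetilde O(n^{-\beta_p}).$$
*The estimator satisfies $\mathbb E\,d_H(\widehat\Theta,\bar K)=\widetilde O(n^{-\beta_p})$ on every dataset.*

The next statement is immediate from Theorems 1 and 2.

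**COROLLARY 1.** *Fix $\varepsilon\in(0,1]$ and let $N\to\infty$.*

*(a) If $\delta=0$, the minimax risk has order $N^{-1/2}$ for $p\le5$ and $N^{-2/(p-1)}$ for $p\ge6$.*

*(b) If $\delta=N^{-2}$, it has order $N^{-1/2}$ for $p\le8$. For $p\ge9$ it is $N^{-4/(p-1)}$ up to logarithms.*

*(c) For $p\le4$ in (a), and for $p\le8$ in (b), a private estimator satisfies $\sqrt N\,d_H(\widehat\Theta,\bar K)\to0$ in probability. It therefore has the same first-order limit theory as $\bar K$.*

### 4.3 Interval outcomes

The losses in Corollary 1 are produced by records with intricate boundaries. For the segments of Example 2, dimension still affects the privacy term, but pure and approximate privacy have the same exponent.

**THEOREM 3.** *Let Assumption 1 hold with $p\ge4$, and restrict the records to those of Example 2. Put $\gamma_p=(p+2)/(2p-2)$. The minimax risk lies between*
$$c\,(N^{-1/2}+n^{-\gamma_p})\qquad\text{and}\qquad C\,(N^{-1/2}+n^{-\gamma_p}\log^CN).$$
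*The upper bound is attained with $\delta=0$, and its second term controls $\mathbb E\,d_H(\widehat\Theta,\bar K)$.*

Since $\gamma_p>1/2$, privacy at a constant level has no first-order cost in this model. Theorem 1 gives the same conclusion for $p\le3$.

## 5 Conclusion

The concern in [20], that a constant level of privacy can do more than inflate a variance, holds for all mechanisms once the target is an identified set. For the selection expectation of a bounded random convex set, consistency is retained. The minimax rate deteriorates polynomially from dimension six under pure privacy, and from dimension ten when $\delta=N^{-2}$.

Our lower bounds are minimax statements, so the unfavorable distribution depends on $N$. We have not determined the logarithmic factors in Theorems 2 and 3, or in Theorem 1 for $p=3$. The mechanisms search over large nets, and we make no claim of computational efficiency.

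## 6 Appendix

We use the Gaussian mechanism, basic composition and group privacy as stated in [12].

### 6.1 Proofs of the results in section 3

**Proof of Proposition 1.** Let $\mathbb B$ be the unit ball of the supremum norm. Put $E_j=\sum_{l<j}2^{-l}\rho(m_l)$ and $\widehat s_0=0$. At stage $j$, give each element $\phi$ of the $\rho(m_j)$-net the score
$$\ell(\phi)=\inf\{\alpha\ge0:\ s_{\bar K}-\widehat s_j-2^{-j}\phi\in\alpha\mathcal S+E_{j+1}\mathbb B\}.$$
The score is finite. Replacing one record changes $s_{\bar K}$ by an element of $\mathcal S/N$, so it changes the score by at most $1/N$.

Select $\phi$ with probability proportional to $\exp(-N\varepsilon_j\ell(\phi)/2)$, and put $\widehat s_{j+1}=\widehat s_j+2^{-j}\phi$. This stage is $(\varepsilon_j,0)$-differentially private.

Let $I_j$ be the event $s_{\bar K}-\widehat s_j\in2^{-j}\mathcal S+E_j\mathbb B$. The event $I_0$ always holds. On $I_j$ some element of the net has score zero, and $I_{j+1}$ holds whenever the selected score is below $2^{-j-1}$. The conditional probability that it fails is therefore at most
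$$e^{m_j}\exp(-N\varepsilon_j2^{-j-2})=e^{-m_j}.$$
On $I_j$, all later corrections together have norm at most $4\cdot2^{-j}$. Hence $\|\widehat s_J-s_{\bar K}\|_\infty\le6\cdot2^{-j}+E_J$. Summing over the stage of the first failure proves the bound. ■

**Proof of Theorem 1.** *Upper bound.* Take $\mathcal S=\{s_K-s_{K'}:K,K'\in\mathcal K_p\}$. By (F1), we may take $\rho(m)=Cm^{-2/d}$, using the net $\{0\}$ for small $m$. Also $e^{-m}\le Cm^{-2/d}$. With $J=\lceil\log_2(2n)\rceil$, Proposition 1 bounds the error by
$$\frac Cn+C\sum_{j<J}2^{-j(1-2/d)}(N\varepsilon_j)^{-2/d}.$$
The choices below give the three cases.

* For $d\ge3$, take $\varepsilon_j=\varepsilon/(2(j+1)^2)$. The bound is $Cn^{-2/d}$.
* For $d=2$, take $\varepsilon_j=\varepsilon/J$. The bound is $CJ^2/n$.
* For $d=1$, take $\varepsilon_j=\varepsilon/(2(J-j)^2)$. The bound is $C/n$.

*Two elementary lower bounds.* These hold for every $\delta$ allowed by Assumption 1. Let $K$ be a fixed diameter of $B$ with probability $\pi$, and $\{0\}$ otherwise. The two-point comparison of $\pi=1/2\pm cN^{-1/2}$ gives risk at least $cN^{-1/2}$.

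Next compare $\pi=0$ with $\pi=1/(10n)$. The samples differ in $1/(10\varepsilon)$ records on average. Each changed record moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The output laws are thus within $3/10$, and the risk is at least $c/n$.

*Packing.* Let $\chi$ be a smooth function that equals 1 on $Q_{1/2}$ and is supported in the interior of $Q_1$. For small $h$ consider
$$f_\sigma(x)=|x|^2+ch^2\sum_j\sigma_j\chi(x/h-2j),\qquad\sigma_j=\pm1.\tag{6.1}$$
The index $j$ runs over $m\asymp h^{-d}$ integer vectors whose bumps lie in $Q_1$. For small $c$ these functions are convex, with bounded values and gradients on $Q_1$. They give $2^m$ sets at mutual distances at least $c'h^2$.

Suppose the risk is below $c'h^2/4$ at each of the corresponding degenerate distributions. Then each of $2^m$ disjoint balls has output probability at least $1/2$ under its own dataset. By group privacy, each has probability at least $e^{-n}/2$ under one fixed dataset. Hence $2^m\le2e^n$. This fails when $h$ is a small constant times $n^{-1/d}$, so the risk is at least $cn^{-2/d}$. ■

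### 6.2 Proofs of the results in section 4

**Proof of Proposition 2.** Draw $\vartheta$ uniformly from $[-1,1]^{Gm}$. For each record, draw a uniform group $k_i$ and independent signs $\sigma_{ij}$ with means $\vartheta_{k_ij}$, and then draw the corresponding set. On $Q_1$ the target function is
$$F_\vartheta=\frac1G\sum_k\Big(f_k+\sum_j\vartheta_{kj}\phi_{kj}\Big).$$
Let $F_{\widehat\vartheta}$ be the $L^2(Q_1)$ projection of $f_{\widehat\Theta}$ on this convex family. Then $\widehat\vartheta$ is private in the records $(k_i,\sigma_i)$, and
$$\nu\,\|\widehat\vartheta-\vartheta\|_2/G\le C\,d_H(\widehat\Theta,\Theta).\tag{6.2}$$

We use the fingerprinting identity, as in [7]. Differentiating the likelihood gives
$$\mathbb E_\vartheta\Big[(\widehat\vartheta_{kj}-\vartheta_{kj})\sum_{i:k_i=k}(\sigma_{ij}-\vartheta_{kj})\Big]=(1-\vartheta_{kj}^2)\,\partial_{kj}\mathbb E_\vartheta\widehat\vartheta_{kj}.$$
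After integration by parts, the prior mean of the right side is
$$2\,\mathbb E[\vartheta_{kj}\widehat\vartheta_{kj}]\ge\tfrac13-\mathbb E(\widehat\vartheta_{kj}-\vartheta_{kj})^2.$$
Put $Z_i=\sum_j(\widehat\vartheta_{k_ij}-\vartheta_{k_ij})(\sigma_{ij}-\vartheta_{k_ij})$. Summing over $k$ and $j$ gives
$$\mathbb E\|\widehat\vartheta-\vartheta\|_2^2\ge Gm/3-\sum_i\mathbb EZ_i.$$

Define $Z_i'$ in the same way, but compute $\widehat\vartheta$ after replacing record $i$ by an independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb EZ_i'^2\le4m$. Both $Z_i$ and $Z_i'$ are bounded by $4m$ in absolute value. Applying Definition 1 to their positive and negative parts yields
$$\mathbb EZ_i\le(e^\varepsilon-e^{-\varepsilon})\sqrt m+8m\delta\le3\varepsilon\sqrt m+8m\delta.$$
Since $G\sqrt m\ge40n$ and $N\delta\le1/100$, we obtain $\mathbb E\|\widehat\vartheta-\vartheta\|_2^2\ge Gm/6$. The norm never exceeds $2\sqrt{Gm}$, so its mean is at least $\sqrt{Gm}/12$. Now apply (6.2). ■

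The following lemma separates crossing creases. Write $x=(x',x_d)$. For $0<h\le b\le1$, define
$$z_{kl}(x)=x_d/h-\langle k,x'\rangle/b-l,$$
where $k\in\mathbb Z^{d-1}$ with $|k|_\infty\le b/(4dh)$, and $l\in\mathbb Z$ with $|l|\le1/(4h)$.

**LEMMA 4.** *Let $d\ge2$. Fix a nonzero continuous $\psi\ge0$ supported in $[-1/16,1/16]$. For every axis-parallel cube $W\subset[-1,1]^{d-1}$ of side $b$,*
$$\int_{W\times[-1,1]}\Big(\sum_{k,l}\vartheta_{kl}\psi(z_{kl}(x))\Big)^2dx\ge c_\psi\,h\,b^{d-1}\sum_{k,l}\vartheta_{kl}^2.$$

**Proof of Lemma 4.** For $x'\in W$ the integrand vanishes unless $|x_d|\le9/16$, so we may integrate $x_d$ over the whole line. Substitute $y=x'/b$ and $u=x_d/h$. The Fourier transform of the sum in $u$ is
$$\widehat\psi(\xi)\sum_ke^{-2\pi i\xi\langle k,y\rangle}P_k(\xi),\qquad P_k(\xi)=\sum_l\vartheta_{kl}e^{-2\pi i\xi l}.$$
For $\xi\in[1,2]$ we have $|\widehat\psi(\xi)|\ge\cos(\pi/4)\int\psi$. The range of $y$ contains a cube of side $1/\xi$, on which the exponentials indexed by $k$ are orthogonal. By Plancherel's theorem, the integral is at least
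$$c_\psi hb^{d-1}\sum_k\int_1^2|P_k(\xi)|^2d\xi=c_\psi hb^{d-1}\sum_{k,l}\vartheta_{kl}^2.\qquad■$$

**Proof of Proposition 3.** For the family (6.1), we have $G=1$, $m\asymp h^{-d}$ and $\nu\asymp h^{2+d/2}$. Proposition 2 applies with $h=cn^{-2/d}$. It gives risk at least $ch^2\asymp n^{-4/d}$.

For the second bound, take $b=\sqrt h$, a smooth $\psi$ as in Lemma 4, and the bump $\chi$ in dimension $d-1$. The groups are the pairs $(k,l)$. A record is
$$f(x)=|x'|^2+h\sqrt{1+z_{kl}(x)^2}+ch\sum_j\sigma_j\,\psi(z_{kl}(x))\,\chi(x'/\sqrt h-2j),$$
where $j$ runs over the integer vectors whose bumps lie in $[-1,1]^{d-1}$.

In the affine coordinates $y=x'/\sqrt h$ and $z=z_{kl}(x)$, this function is
$$h\Big(|y|^2+\sqrt{1+z^2}+c\sum_j\sigma_j\psi(z)\chi(y-2j)\Big).$$
On $|z|\le1/16$, the first two terms in parentheses have a Hessian bounded below. Hence $f$ is convex for small $c$. Its values and gradient are bounded on $Q_1$, because $|z_{kl}|$ and $|\nabla z_{kl}|$ are at most $C/h$ there.

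Here $G\asymp h^{-(d+1)/2}$ and $m\asymp h^{-(d-1)/2}$. Different $j$ have disjoint supports. Applying Lemma 4 on each cube where $\chi=1$ gives $\nu\ge c\,h^{1+(d+1)/4}$. Thus
$$G\sqrt m\asymp h^{-(3d+1)/4},\qquad\nu\sqrt{m/G}\ge c\,h^{(d+7)/4}.$$
Proposition 2 with $h=cn^{-4/(3d+1)}$ completes the proof. ■

**Proof of Lemma 1.** The first term in the minimum follows from (F1), and it covers $w=1$. For $w\le1/2$, the function $-2V_wf$ is an average of at most $3^d$ second differences
$$\Delta_vf(x)=f(x+v)+f(x-v)-2f(x),\qquad v\in w\{-1,0,1\}^d.$$
It suffices to cover the class $\{\Delta_vf_K\}$ for one such $v$. Centers of a cover can be moved into the class at the cost of doubling the radius. We may also replace $f_K$ by $f=s_{K+B}(\cdot,1)$, since the difference does not depend on $K$.

*Smoothing.* For $0<b\le1/2$ put
$$\Phi(x)=\frac{|x|^2}2+\log\int_{K+B}e^{\langle(x,1),z\rangle/b}\,dz,\qquad H=\nabla^2\Phi,\qquad\|u\|_x^2=u'H(x)u.$$
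On $Q_6$ we have
$$|b\Phi-f|\le Cb\log(1/b),\qquad|\nabla\Phi|\le C/b,\qquad I\preceq H\preceq Cb^{-2}I.\tag{6.3}$$
For the lower bound on $b\Phi-f$, integrate over the copy of $K+B$ shrunk by the factor $b$ toward a maximizer of the exponent. This copy has volume at least $cb^p$, and on it the exponent is within $C$ of its maximum. The other bounds follow from $K+B\subset2B$.

The second and third directional derivatives of the logarithm are central moments of a log-concave random variable. A centered log-concave variable satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan [6]). Hence $\Phi$ is self-concordant. The Dikin ellipsoid theorem ([26], Theorem 2.1.1) then gives
$$\|y-x\|_x\le\tfrac12\quad\Longrightarrow\quad\tfrac14H(x)\preceq H(y)\preceq4H(x).\tag{6.4}$$
Write $E(x,r)=\{y:\|y-x\|_x\le r\}$. By (6.4), $\Phi$ is within $1/2$ of its tangent at $x$ throughout $E(x,1/2)$. For $x\in Q_5$, the function $f$ is therefore within $Cb\log(1/b)$ of an affine function on that ellipsoid.

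*Counting.* Let $A=\{x\in Q_5:\|v\|_x>1/4\}$. Choose a maximal family $x_1,\dots,x_L\in A$ whose ellipsoids $E(x_j,1/20)$ are disjoint. By (6.4), on each of them $\|v\|_y\ge1/8$, and the integral of $\sqrt{\det H}$ over each is at least $c$. The Cauchy–Schwarz inequality gives
$$cL\le\int_{Q_6}\|v\|_y\sqrt{\det H(y)}\,dy\le\Big(\int_{Q_6}v'Hv\Big)^{1/2}\Big(\int_{Q_6}\det H\Big)^{1/2}.$$
The first integral on the right is at most $Cw^2/b$, by integration along lines parallel to $v$ and (6.3). The second is the volume of $\nabla\Phi(Q_6)$, since $\nabla\Phi$ is injective. It is at most $Cb^{-d}$. Therefore
$$L\le Cwb^{-(d+1)/2}.$$

For any $x\in A$, the ellipsoid $E(x,1/20)$ meets some $E(x_j,1/20)$. Two applications of (6.4) give $\|x-x_j\|_{x_j}\le4/20+1/20$. So the ellipsoids $E(x_j,1/4)$ cover $A$.

*Encoding.* By (6.3), we can round centers, matrices and affine coefficients to grids of polynomial size in $1/b$. For each $j$, record a rounded ellipsoid between $E(x_j,1/4)$ and $E(x_j,1/2)$. With it, record a rounded affine function within $Cb\log(1/b)$ of $f$ on that ellipsoid. The logarithm of the number of possible lists is at most $Cwb^{-(d+1)/2}\log(1/b)$.

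Given the list and $x\in Q_4$, check whether $x-v$, $x$ and $x+v$ all lie in listed ellipsoids. If they do, the affine functions determine $\Delta_vf(x)$ to within $Cb\log(1/b)$.

Otherwise one of the three points, say $y$, is outside $A$. Then all three lie in $E(y,1/2)$, and zero approximates $\Delta_vf(x)$ to the same accuracy. Taking $b=ca/\log(2/a)$ proves the lemma. ■

**Proof of Lemma 2.** Let $L$ be the Lipschitz constant of $F$. Apply (F2), with $\eta=h^2/(L+1)$, to the epigraph of $F$ over $Q_{R+1}$, truncated at height $\max F+2$. Call the resulting polytope $P$.

For $x\in Q_R$, the ball of radius $\eta$ about $(x,F(x)+h^2)$ lies in the truncated epigraph, hence in $P+\eta B$. Comparing support functions shows that its center lies in $P$. By Carathéodory's theorem, the center is a convex combination of $d+2$ vertices $(x_j,y_j)$. Since $y_j\ge F(x_j)$, the corresponding stencil has gap at most $h^2$. ■

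**Proof of Lemma 3.** Round each $q$ down to a multiple of $1/N$ and write the result as an average of $N$ indicators. This changes $\bar q$ by at most $1/N$, so it suffices to treat subsets $q\subset\mathcal U$.

Let $D$ be the counting measure of the data, and set
$$\tau=\frac\zeta4,\quad T=\Big\lceil\frac{4(1+m)}{\tau^2}\Big\rceil,\quad S=\lfloor\log_2N\rfloor+1,\quad\lambda=\frac{\log(e/\delta)}\varepsilon,\quad\varepsilon_0=\frac1{\lambda\sqrt{120TS}},$$
$$\alpha=1+\frac2{\varepsilon_0}\log(2|\mathcal Q|N^2TS).$$

*Mechanism.* There are stages $s=0,\dots,S-1$. Stage 0 starts with active set $A=\mathcal U$. Each later stage starts with the elements retired in the preceding stage. Give every active element the weight $y(u)=N2^{-s}/|\mathcal U|$.

A sweep performs the following two tests for each $q$. Each test uses the current set $W=q\cap A$ and fresh Laplace noise $\xi$ of scale $2/\varepsilon_0$.

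1. If $D(W)-e^{2\tau}y(W)+\xi>\alpha$, multiply the weights on $W$ by $e^\tau$.
2. If $y(W)-e^{2\tau}D(W)+\xi>\alpha$, multiply the weights on $W$ by $e^{-\tau}$.

An element is retired from $A$ as soon as it has been updated $T$ times in the stage. The stage ends after a sweep with no update, or after $NT$ sweeps. The estimate $N\widehat q$ is the sum over stages of the final values $y(q\cap A)$.

*Accuracy.* With probability at least $1-1/N$, all noise variables are at most $\alpha-1$ in absolute value. Work on this event, and suppose that stage $s$ starts with $D(A)\le N2^{-s}$. The potential
$$\Psi=\sum_{u\in A}\Big(D(u)\log\frac{D(u)}{y(u)}-D(u)+y(u)\Big)$$
starts at no more than $N2^{-s}(1+m)$. Its terms are nonnegative, so retirement cannot increase it.

An upward update has $D(W)\ge e^{2\tau}y(W)+1$. It changes $\Psi$ by
$$-\tau D(W)+(e^\tau-1)y(W)\le-\tau^2D(W)/2.$$
A downward update has $y(W)\ge e^{2\tau}D(W)+1$. It changes $\Psi$ by
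$$\tau D(W)-(1-e^{-\tau})y(W)\le-\tau^2y(W)/2.$$
Hence the sum of $\max\{1,D(W)\}$ over the updates of the stage is at most $N2^{-s}T/2$.

It follows that the retired elements contain at most $N2^{-s-1}$ records, which continues the induction. After the last stage they contain none. It also follows that every stage ends with a sweep that makes no update. In that sweep $|y(W)-D(W)|\le\zeta D(W)+2\alpha$ for every $q$. Summing over stages gives $|\widehat q-\bar q|\le\zeta\bar q+2\alpha S/N$, as required.

*Privacy.* Suppose one record changes from $u$ to $u'$. The state of the mechanism is a function of the earlier test outcomes. Given that state, a test can be affected only if $W$ contains $u$ or $u'$. Call such a test relevant. On every transcript, at most $2TS$ relevant tests pass.

For a relevant test, let $\pi,\pi'$ be the two passing probabilities, and let $\ell$ be the log likelihood ratio of its outcome. Take expectations under the first dataset. We have $|\ell|\le\varepsilon_0$ and $\mathbb Ee^{-\ell}=1$. If $\ell_0$ is the value of $\ell$ on failure, then
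$$(1-\pi)|\ell_0|/2\le|\pi-\pi'|\le2\varepsilon_0\pi.$$
Hence $\mathbb E\ell^2\le5\varepsilon_0^2\pi$.

Since $\lambda\ge1$ and $\lambda\varepsilon_0\le1$, we have $e^{\lambda\ell}+\lambda e^{-\ell}\le1+\lambda+2\lambda^2\ell^2$. Thus $\mathbb Ee^{\lambda\ell}\le1+10\lambda^2\varepsilon_0^2\pi$. With $\kappa=60\lambda^2\varepsilon_0^2=1/(2TS)$,
$$\mathbb E\,e^{\lambda\ell-\kappa\mathbf 1\{\text{pass}\}}\le1+\kappa\pi/6-\pi e^{-1}(1-e^{-\kappa})\le1.$$
Multiplying these conditional bounds shows that the total log likelihood ratio $\mathcal L$ satisfies $\mathbb Ee^{\lambda\mathcal L}\le e^{2TS\kappa}=e$. Therefore $\mathbb P(\mathcal L>\varepsilon)\le e^{1-\lambda\varepsilon}=\delta$, which implies Definition 1. ■

**Proof of Proposition 4.** Conditions (a)–(c) and Taylor's theorem give, for stencils in $Q_3$,
$$|\Gamma_\Sigma g|\le\Gamma_\Sigma(g^++g^-),\qquad\qquad|\Gamma_\Sigma g|\le C\omega(r)\ \text{ whenever }\ \Gamma_\Sigma(|\cdot|^2)\le r^2.\tag{6.5}$$
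For the second bound, note that $\Gamma_\Sigma(|\cdot|^2)=\sum_j\lambda_j|x_j-x|^2$. We use two rounds, each with half of the privacy budget.

*Round 1: gaps and nodes.* Call a stencil admissible if it is located at a point of $Q_1$, has nodes in $Q_2$, and satisfies $\Gamma_\Sigma(|\cdot|^2)\le h^2$. Let $A_\Sigma^+$ and $A_\Sigma^-$ be the sample means of the positive and negative parts of $\Gamma_\Sigma g_i$.

Gaps are $C$-Lipschitz in the nodes and weights, and the admissible stencils have a $1/N$-net of size $N^C$. Apply Lemma 3 on this net, after dividing the gaps by $C\omega(h)$. Extend the estimates by nearest neighbors. With probability at least $1-1/N$, all admissible stencils satisfy
$$|\widehat A^\pm_\Sigma-A^\pm_\Sigma|\le\zeta A^\pm_\Sigma+\alpha,\qquad\alpha=\widetilde O\Big(\frac{\omega(h)\sqrt m}{\zeta n}+\frac1N\Big).\tag{6.6}$$

Now choose a set $X\subset Q_2$ of at most $C_1h^{-d}$ nodes. For every $x\in Q_1$, choose an admissible stencil $\Sigma(x)$ with nodes in $X$ and
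$$\widehat A^+_{\Sigma(x)}+\widehat A^-_{\Sigma(x)}\le2h^2+2\alpha.$$
If no such choice exists, output zero. This step uses only the output of Round 1, which takes finitely many values.

On the event (6.6), a choice exists. Indeed, apply Lemma 2 to $|x|^2+\frac1N\sum_i(g_i^++g_i^-)$. By (6.5), its stencils are admissible and have $A^+_\Sigma+A^-_\Sigma\le h^2$.

On the same event, any valid choice has $A^+_\Sigma+A^-_\Sigma\le4h^2+8\alpha$. Hence $\widehat A^+_\Sigma-\widehat A^-_\Sigma$ estimates the gap of the average record $\bar g$ to within $4\zeta h^2+6\alpha$. With
$$\zeta=\min\Big\{\frac12,\ \Big(\frac{\omega(h)\sqrt m}{nh^2}\Big)^{1/2}\Big\},$$
this error is bounded by (4.2).

*Round 2: values at the nodes.* Let $M=(g(x))_{x\in X,\,g\in\mathcal U}$. Let $\gamma_2(M)$ be the least $\gamma$ for which $M=M_1M_2$, with rows of $M_1$ of Euclidean norm at most $\gamma$ and columns of $M_2$ of norm at most 1. Its dual description ([21]) is
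$$\gamma_2(M)=\max_{\pi,\mu}\big\|\operatorname{diag}(\pi)^{1/2}M\operatorname{diag}(\mu)^{1/2}\big\|_*.$$
Here $\pi$ and $\mu$ are probability vectors, and $\|\cdot\|_*$ is the sum of the singular values.

Fix $\pi,\mu$ and a dyadic $r\in[h,1]$. Apply Lemma 2 with $R=2$, at scale $r$, to $|x|^2+\mathbb E_\mu(g^++g^-)$. Interpolating every $g$ with these stencils gives a matrix of rank at most $C_1r^{-d}$. By (6.5), its error at every $x\in X$ satisfies
$$\mathbb E_\mu(\Gamma_\Sigma g)^2\le C\omega(r)\,\mathbb E_\mu|\Gamma_\Sigma g|\le Cr^2\omega(r).$$
The squared singular values of the weighted matrix beyond index $C_1r^{-d}$ therefore sum to at most $Cr^2\omega(r)$. By Cauchy–Schwarz, the singular values with index in $(C_1r^{-d},C_1(r/2)^{-d}]$ sum to at most $C\sqrt{r^{2-d}\omega(r)}$.

The first $C_1$ singular values sum to at most $C$, and the rank is at most $|X|\le C_1h^{-d}$. Consequently
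$$\gamma_2(M)\le C\Big(1+\log(2/h)\sup_{h\le r\le1}\sqrt{r^{2-d}\omega(r)}\Big).$$

Average the columns of $M_2$ that correspond to the records. This average has Euclidean sensitivity at most $2/N$. Add independent Gaussian noise with standard deviation $C\sqrt{\log(2/\delta)}/n$ to each coordinate, and multiply by $M_1$. The result is private. With probability at least $1-1/N$, it estimates $\bar g$ on $X$ to within $\widetilde O(\gamma_2(M)/n)$.

Finally, $\bar g(x)=\sum_j\lambda_j\bar g(x_j)-\Gamma_{\Sigma(x)}\bar g$. Substituting the estimates from the two rounds gives (4.2). ■

**Proof of Theorem 2.** The lower bound follows from Proposition 3 and the two elementary bounds in the proof of Theorem 1. For $d\le2$, the upper bound follows from Theorem 1. Let $d\ge3$ and $\eta=n^{-\beta_p}$.

*Decomposition.* For dyadic $\eta\le a\le w\le1$, map each record $K$ to
$$g_{w,a}=\varphi_w*V_w\big(f_{K_{w,a/2}}-f_{K_{w,a}}\big).$$
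Here we use Lemma 1 and take $K_{w,w}=\{0\}$, as (4.1) permits. By telescoping, these components sum to $f_K$ on $Q_1$ up to an error $C\eta\log(2/\eta)$.

Each component is a difference of two convex 2-Lipschitz functions and is bounded by $Ca$ on $Q_3$. The second derivatives of $\varphi_w$ are measures of total variation at most $Cw^{-2}$. Hence the Hessian of the component is bounded by $Ca/w^2$ on $Q_3$.

Proposition 4 thus applies, up to logarithmic factors in $m$, with
$$t=\max\{1,a/w^2\},\qquad m=a^{-d/2}t^{-1/2}.$$
Note that $at\le1$ and $m\ge1$.

*Error of one component.* Choose $h=(n\sqrt m)^{-1/d}$. The middle term of (4.2) then equals $\sqrt{h^{2-d}\omega(h)}/n$, so the first term absorbs it.

The last term is at most $a^{1-d/4}/n$. For $d\le4$ this is at most $1/n\le\eta$. For $d\ge5$ it is at most $\eta^{1-d/4}/n\le\eta$, because $\beta_p\le4/d$.

For the first term, let $\lambda\in[0,1]$ be such that $\kappa=d-4+2\lambda\ge0$. Since $\omega(r)\le a^\lambda(tr^2)^{1-\lambda}$, every $r\ge h$ satisfies
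$$r^{2-d}\omega(r)\le h^{-\kappa}a^\lambda t^{1-\lambda}=n^{\kappa/d}\,a^{\lambda-\kappa/4}\,t^{1-\lambda-\kappa/(4d)}.$$
The table gives our choices. Its last column uses $at\le1$ in the first three rows and $a\ge n^{-4/d}$ in the fourth.

| $d$ | $\lambda$ | Bound on $r^{2-d}\omega(r)$ | Bound on $\sqrt{r^{2-d}\omega(r)}/n$ |
|---|---|---|---|
| $3$ | $1/2$ | $(at)^{1/2}$ | $n^{-1}$ |
| $4$ | $8/13$ | $n^{4/13}(at)^{4/13}$ | $n^{-11/13}$ |
| $5$ | $3/4$ | $n^{1/2}(at)^{1/8}$ | $n^{-3/4}$ |
| $\ge6$ | $1$ | $n^{(d-2)/d}a^{(6-d)/4}$ | $n^{-4/d}$ |

Every component is therefore estimated to within $\widetilde O(\eta)$.

*Composition.* There are $O(\log^2N)$ components on each of $2p$ faces. Dividing $(\varepsilon,\delta)$ equally among them changes the bounds only by logarithmic factors. The total failure probability is $\widetilde O(1/N)$, and the Hausdorff error never exceeds 2. Thus $\mathbb E\,d_H(\widehat\Theta,\bar K)=\widetilde O(\eta)$, and (F3) completes the proof. ■

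**Proof of Theorem 3.** *Upper bound.* An expectation of segments is a translate of a centered zonoid. Matoušek [22] shows that a centered zonoid in $B$ is within distance $\eta$ of a sum of at most $C\eta^{-1/\gamma_p}\log^C(2/\eta)$ segments.

Let $\mathcal S$ consist of the differences of support functions of expectations of admissible segments. Rounding the approximating segments and the translation shows that $\mathcal S$ admits $\rho(m)=Cm^{-\gamma_p}\log^C(2+m)$. Apply Proposition 1 with $J=\lceil\log_2(2n)\rceil$ and $\varepsilon_j=\varepsilon/J$. Since $\gamma_p\le1$, the error is at most $Cn^{-\gamma_p}\log^CN$. Now add (F3).

*Lower bound.* The two-point bound $cN^{-1/2}$ used only segments. For the other term, take $b=1$ in Lemma 4. Use the $G\asymp h^{-d}$ pairs $(k,l)$ as groups, with $m=1$. Put
$$[Y^L,Y^U]=[-1,1],\qquad X=\tfrac12\big(-hk,\ 1,\ h(\tau-l)\big)\in B.$$
Here $\tau=0$ if $\sigma=-1$, and $\tau=\pm1/16$ with equal probabilities if $\sigma=1$.

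Then $f_K=\frac h2|z_{kl}+\tau|$. With $\psi(z)=\max\{1/16-|z|,0\}$, its conditional mean is
$$\tfrac h2|z_{kl}|+\tfrac h4(1+\sigma)\psi(z_{kl}).$$
Lemma 4 gives $\nu\ge ch^{3/2}$. Proposition 2 applies with $h=cn^{-1/d}$ and gives risk at least $ch^{(d+3)/2}\asymp n^{-\gamma_p}$. ■
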